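# NEGATIVE MASS AND DIVERGENCE RESULTS FOR LINEAR ITERATIVE UNFOLDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** László's linear iterative unfolding method is a Landweber iteration for probability densities. It converges in $L^2$ and binwise when the unknown density is square-integrable, but its iterates can take negative values. We ask how much negative probability it produces from exact data. For convolutions in any dimension, we bound this negative mass from below in terms of the growth of the number of resolved degrees of freedom. As a consequence, *every* convolution kernel with rapidly decaying Fourier transform admits a bounded density whose iterates diverge in total variation. The obstruction extends to all regularization filters of positive qualification. On the line the bound has the optimal order, which is $\log\log n$ after $n$ steps for supersmooth kernels. Without square-integrability, even binwise convergence fails for every compactly supported $C^\infty$ kernel. For a lognormal multiplicative response, the negative mass grows exponentially for *every* square-integrable density. We also characterize the responses which produce no negative mass, and treat a calorimeter response as an example.

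## 1. Introduction

An experiment rarely observes the probability density function (*pdf*) $f$ of the quantity it is built to study. It observes
$$g(y)=(A_\rho f)(y)=\int\rho(y|x)f(x)\,dx,$$
where the response function $\rho$ describes the apparatus. Recovering $f$ from $g$ is the unfolding problem. László [1, 2] treats it by the iteration
$$f_0=K_\rho^{-1}A_\rho^Tg,\qquad f_{N+1}=f_N+f_0-K_\rho^{-1}A_\rho^TA_\rho f_N, \tag{1.1}$$
a Landweber iteration [4] whose step size $K_\rho^{-1}$ is adapted to probability kernels. For one-to-one $A_\rho$ and square-integrable $f$, he proves that $f_N\to f$ in $L^2$. In particular, the probability of each compact set, or "bin", is recovered.

The problem is posed in $L^1$, however, and the iterates need not be pdfs. In the conclusions of [1], preservation of non-negativity is named as an advantage of the competing Bayesian iteration. This suggests a quantitative question: *how large can the negative mass $\int(f_N)_-$ become when the data are exact?* The negative mass is a lower bound for the $L^1$ distance of $f_N$ from every pdf, and $L^2$ convergence does not control it.

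Earlier work related to this question falls into three groups.

(i) For convolutions, László [3] proved convergence in the sense of tempered distributions for every pdf. He also gave a sufficient condition for setwise convergence, which assumes a uniform bound on the iterates. The standard theory of regularization filters [5] is a Hilbert space theory and supplies no such bound.

(ii) The $L^1$ operator norm of a smoother, its Lebesgue constant, has been studied in kernel regression and interpolation. The Tikhonov smoother of a Gaussian kernel is known to resemble a sinc kernel [7], and logarithmic Lebesgue constants occur in Gaussian cardinal interpolation [8]. Maran and Szepesvári [9] proved logarithmic upper bounds for periodic kernels with monotone spectra. They, and Hou and Li [10], also constructed particular stationary kernels with bad uniform behavior. These lower bounds concern special kernels, and leave open whether some other smooth kernel behaves well.

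(iii) Friedland, Hershkowitz and Schneider [16] classified the matrices all of whose powers have non-positive off-diagonal entries. This is the finite-dimensional counterpart of vanishing negative mass. Hierarchical operators with the same property appear in [17].

Write $\nu_n$ for the supremum over pdfs of the negative mass after $n$ steps. We prove the following.

(i) For every convolution in every dimension,
$$1+2\nu_n\ \ge\ \frac14\log\frac{D_n}{D_{2n}-D_n},$$
where $D_n$ is the number of resolved degrees of freedom per unit volume. Hence $\nu_n$ is unbounded for every smooth kernel. Neither Tikhonov regularization nor the standard accelerations avoid this (Theorems 3.2 and 3.3).

(ii) Square-integrability cannot be dropped from the binwise convergence theorem of [1], either for the Gaussian kernel on the line or for any $C_c^\infty$ kernel (Theorem 3.4).

(iii) For a class containing the usual line shapes, we compute $\nu_n$ up to a bounded term. In this class the method converges in $L^1$ for all pdfs exactly when the problem is polynomially ill-posed. For the Gaussian, $\nu_n=\frac{2}{\pi^2}\log\log n+O(1)$ (Theorem 3.5).

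(iv) The divergence persists for many responses without translation invariance. For a lognormal multiplicative response it is exponential, and it occurs for every pdf to which the theorem of [1] applies (Theorems 4.1, 4.2 and 6.1).

(v) The negative mass vanishes identically exactly when the spectral projections are weighted histogram operators (Theorem 5.1).

The main tool is an inequality for Fourier multipliers that are almost idempotent. We combine it with the fact that doubling the number of steps squares the residual operator.

Section 2 fixes the notation and collects the basic properties of the negative mass. Section 3 treats convolutions, and Section 4 more general responses. Section 5 deals with the non-negative case, Section 6 with a calorimeter, and Section 7 lists what remains open.

## 2. Mathematical properties of the negative mass

We work on $\mathbb R^d$ or on the half-line, with Lebesgue measure. We write $u_\pm=\max(\pm u,0)$ and $\hat u(\xi)=\int e^{-2\pi i x\cdot\xi}u(x)\,dx$. The letters $c,C$ denote positive constants which may change from line to line.

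All response functions are assumed to satisfy the conditions of [1]: $\rho\ge0$, $\int\rho(y|x)\,dy\le1$, $\rho(\cdot|x)\in L^2$, and
$$0<K_\rho:=\sup_x\iint\rho(y|z)\rho(y|x)\,dy\,dz<\infty .$$
Put
$$A=K_\rho^{-1}A_\rho^TA_\rho,\qquad R_n=I-(I-A)^n .$$
It is shown in [1] that $A$ is a contraction on $L^1$, that $0\le A\le I$ on $L^2$, and that the iterates (1.1) are $f_N=R_{N+1}f$.

**Definition 2.1.** Let $T$ be a bounded operator on $L^2$ which preserves real functions. Its *negative mass* is
$$\nu(T)=\sup\Big\{\int(Tf)_-\ :\ f\text{ is a square-integrable pdf}\Big\}.$$
We put $\nu_n=\nu(R_n)$.

For a convolution $\rho(y|x)=\eta(y-x)$, with $\eta$ a square-integrable pdf, one has $K_\rho=1$. Then $R_n$ is convolution with a function $k_n\in L^1\cap L^2$, where
$$\hat k_n=m_n:=1-(1-a)^n,\qquad a:=|\hat\eta|^2 .$$
We set $D_n=\int m_n$. This is the trace of $R_n$ per unit volume, and it is finite because $m_n\le na$.

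**Definition 2.2.** A pdf $\eta$ is *smooth* if $\int|\hat\eta|^q<\infty$ for all $q>0$. Following the terminology of [6], it is *supersmooth* if $|\hat\eta(\xi)|\le C\exp(-c|\xi|^\kappa)$ for some $\kappa>0$.

Every pdf whose derivatives of all orders are integrable is smooth in this sense.

**Remark 2.1.** We shall use the following facts.

(i) One has $\nu(T)=\sup(-\langle v,Tf\rangle)$, taken over square-integrable pdfs $f$ and $v\in L^2$ with $0\le v\le1$. Thus $\nu$ is convex and lower semicontinuous in the weak operator topology. It is unchanged when $T$ is conjugated by a translation or a dilation.

(ii) Let $\mu\in L^1\cap L^\infty(\mathbb R^d)$ be real and even. Let $k$ be its inverse Fourier transform and $M_\mu u=k\star u$. Then $\nu(M_\mu)=\int k_-$. Indeed, $(k\star f)_-\le k_-\star f$, and the reverse inequality follows from Fatou's lemma as $f$ approaches a point mass. Moreover, $\int k(x)e^{-\varepsilon|x|^2}dx\le\|\mu\|_\infty$ by Parseval's identity. Letting $\varepsilon\to0$ gives
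$$\|k\|_1\le\|\mu\|_\infty+2\nu(M_\mu). \tag{2.1}$$

(iii) If $A$ preserves integrals, then $\|R_nf\|_1=1+2\int(R_nf)_-$ for every pdf $f$ and $n\ge1$. For convolutions, $\|k_n\|_1=1+2\nu_n$.

(iv) If $\sup_n\nu_n=\infty$, the uniform boundedness principle gives $f\in L^1$ with $\sup_n\|R_nf\|_1=\infty$. Since $f$ is a linear combination of four pdfs, it can be taken to be a pdf.

(v) For convolutions, the pdf in (iv) can be taken to be bounded. To see this, let $u$ be a bounded pdf with compact support. Average at least $\|u\|_\infty$ translates of $u$ with disjoint supports. The result is a pdf $\tilde u\le1$, and $\|R_n\tilde u\|_1\to\|R_nu\|_1$ as the translates move apart. So the operators $R_n:L^1\cap L^\infty\to L^1$ have unbounded norms, and the argument of (iv) applies to them.

## 3. The negative mass in deconvolution

### 3.1. *Almost idempotent multipliers*

An indicator function of a set of finite positive measure is never the Fourier transform of an integrable function, because $\mathbb R^d$ is connected. We need a quantitative form of this fact.

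**Theorem 3.1.** (Multiplier inequality) *Let $k\in L^1(\mathbb R^d)$ be non-zero, and let $m=\hat k$ be real and integrable. Put $D=\int|m|$ and $V=\int|m(1-m)|$. Then*
$$\|k\|_1\ge\frac14\log\frac DV .$$

*Proof.* Since $m$ is continuous, non-zero and vanishes at infinity, $V>0$. We may assume $V<D$. All real $s,t$ satisfy
$$|s-t|-(s-t)^2\le|s(1-s)|+|t(1-t)|. \tag{3.1}$$
To check this, let $s\ge t$, so that the left side equals $s(1-s)+t(2s-1-t)$. If $0\le t\le s\le1$, the last term is at most $t(1-t)$. If $t<0$, it equals $|t|(1-2s+t)\le|t|(1-t)$. The case $s>1$ reduces to the case $t<0$ by the substitution $(s,t)\mapsto(1-t,1-s)$.

Let $\Delta_h=m(\cdot+h)-m$. The function $h\mapsto\|\Delta_h\|_1$ is continuous, vanishes at $0$, and tends to $2D$ at infinity. Given $t\in(0,D)$, we can therefore choose $h$ with $\|\Delta_h\|_1=2t$.

The inverse Fourier transform of $\Delta_h$ is $(e^{-2\pi ih\cdot x}-1)k(x)$. Its modulus is at most $2|k(x)|$, and also at most $\|\Delta_h\|_1=2t$. By (3.1) and Plancherel's theorem,
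$$2t-2V\le\|\Delta_h\|_2^2\le4\Phi(t),\qquad \Phi(t):=\int\min(|k(x)|,t)^2\,dx .$$
For $t\ge D$ we have $|k|\le t$ a.e., so $\Phi(t)=\int m^2\ge D-V$. Since $\int_0^\infty\min(u,t)^2t^{-2}dt=2u$ for $u\ge0$, we obtain
$$2\|k\|_1=\int_0^\infty\frac{\Phi(t)}{t^2}\,dt\ \ge\ \int_V^D\frac{t-V}{2t^2}\,dt+\frac{D-V}{D}=\frac12\log\frac DV+\frac12\Big(1-\frac VD\Big).\qquad\square$$

**Remark 3.1.** The inequality is a continuous relative of Littlewood's conjecture, proved in [11, 12]; see [13] for recent constants. The use of an intermediate value argument to bound such norms from below appears in the work of Green and Konyagin [14] and Sanders [15] modulo a prime. The connected setting here is much easier than those discrete problems, and the proof uses none of their results.

### 3.2. *Estimation of the negative mass*

The iteration satisfies $1-m_{2n}=(1-m_n)^2$. Consequently
$$V_n:=\int m_n(1-m_n)=D_{2n}-D_n. \tag{3.2}$$
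Thus $R_n$ is close to a projection whenever doubling the number of steps resolves few new degrees of freedom.

**Theorem 3.2.** (Negative mass) *Let $\rho$ be convolution with a square-integrable pdf $\eta$ on $\mathbb R^d$.*

(i) *For every $n\ge1$,*
$$1+2\nu_n\ge\frac14\log\frac{D_n}{D_{2n}-D_n}.$$

(ii) *If $\int|\hat\eta|^{2q}<\infty$ for some $q\in(0,1]$, then*
$$\limsup_{n\to\infty}\nu_n\ge\frac18\log\frac1q-\frac12 .$$

(iii) *If $\eta$ is smooth, there is a bounded pdf $f$ with $\sup_n\int(R_nf)_-=\infty$.*

(iv) *If $\eta$ is supersmooth, then $\max_{i\le n}\nu_i\ge\big(\frac18-o(1)\big)\log\log n$.*

*Proof.* Part (i) is Theorem 3.1 combined with (3.2) and Remark 2.1(iii).

For (ii), suppose that $\nu_n\le\bar\nu$ for all large $n$, and put $\delta=e^{-4-8\bar\nu}$. By (i), $D_{2n}\ge(1+\delta)D_n\ge2^\delta D_n$ for large $n$, so $D_{2^j}\ge c\,2^{j\delta}$. On the other hand, $m_n\le\min(1,na)\le(na)^q$ gives
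$$D_n\le n^q\int a^q. \tag{3.3}$$
Hence $\delta\le q$, which proves (ii). Part (iii) follows from (ii) and Remark 2.1(iii), (v).

In (iv), the bound $m_n\le\min(1,na)$ gives $D_{2^J}\le CJ^{d/\kappa}$. Since
$$\prod_{j<J}\Big(1+\frac{V_{2^j}}{D_{2^j}}\Big)=\frac{D_{2^J}}{D_1},$$
for large $J$ some $j<J$ has $V_{2^j}/D_{2^j}\le C(\log J)/J$. Apply (i) at this $2^j$, with $J=\lfloor\log_2n\rfloor$. $\square$

**Remark 3.2.**

(i) No monotonicity, symmetry or non-vanishing of $\hat\eta$ is assumed.

(ii) The pdf in part (iii) is square-integrable. Its iterates therefore converge in $L^2$ by [1], while they are unbounded in $L^1$.

(iii) In [1] a response may be conditioned by convolving it with a further pdf. This preserves smoothness, so it cannot remove the divergence. Conditioning any convolution with a Gaussian forces it.

### 3.3. *Other regularization filters*

One might hope to avoid the divergence by using a different function of $A$. The next theorem rules out the usual candidates.

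**Theorem 3.3.** (General filters) *Let $\eta$ be smooth, let $q,C_0>0$, and put $s_j=(2^ja)^q$. Let $\mu_j$ be real even measurable functions with*
$$|\mu_j|\le C_0s_j\ \text{ where }s_j\le1,\qquad|1-\mu_j|\le C_0/s_j\ \text{ where }s_j>1. \tag{3.4}$$
*Then $\sup_j\nu(M_{\mu_j})=\infty$.*

*Proof.* Put $F_j=\int s_j/(1+s_j)$ and $w_j=\min(s_j,1/s_j)$. The sequence $F_j$ is positive and increasing, and $F_j\le2^{j\varepsilon}\int a^\varepsilon$ for every $\varepsilon\in(0,q]$. Therefore $F_{j+1}/F_j\to1$ along a subsequence. Since
$$\frac{2^qs}{1+2^qs}-\frac s{1+s}\ge c\min(s,1/s),$$
we have $\int w_j=o(F_j)$ along this subsequence.

By (3.4), both $|\mu_j(1-\mu_j)|$ and $|\mu_j-s_j/(1+s_j)|$ are at most $Cw_j$. Hence $\int|\mu_j|=(1+o(1))F_j$, while $\int|\mu_j(1-\mu_j)|=o(F_j)$. Also $|\mu_j|\le1+C_0$. A uniform bound on $\nu(M_{\mu_j})$ would now contradict (2.1) and Theorem 3.1. $\square$

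**Remark 3.3.**

(i) Let $\varphi_\alpha$ be filters with $|\varphi_\alpha(\lambda)|\le C\lambda/\alpha$ and $\lambda^q|1-\varphi_\alpha(\lambda)|\le C\alpha^q$ for some $q\in(0,1]$. The second condition is positive qualification. Then $\mu_j=\varphi_{2^{-j}}(a)$ satisfies (3.4). This covers ordinary and iterated Tikhonov regularization and Brakhage's accelerated Landweber methods [5].

(ii) Some hypothesis of this kind is necessary. If $\eta$ is infinitely divisible, then $A^\varepsilon$ is convolution with a probability measure, and $A^\varepsilon f\to f$ in $L^1$ as $\varepsilon\to0$. This partial deconvolution, in the spirit of [22], has no negative mass and no positive qualification.

### 3.4. *Binwise divergence*

The negative mass found so far could be spread over ever larger regions. We now show that it can also accumulate inside an arbitrarily small cube. We use Dieudonné's boundedness theorem [18]: *a family of finite signed regular Borel measures on a compact Hausdorff space which is bounded on each open set is bounded in total variation.* By taking complements, "open" may be replaced by "compact".

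**Theorem 3.4.** (Binwise divergence) *Let $\eta$ be smooth. Assume either that $\eta$ has compact support, or that $d=1$ and $|\hat\eta|$ is positive and non-increasing on $[0,\infty)$. Then for every closed cube $Q$ there are a pdf $f$ supported in $Q$ and a compact set $U\subset Q$ such that*
$$\sup_n\Big|\int_UR_nf\Big|=\infty .$$

*Proof.* By (3.2) and (3.3), there is a sequence of values $n\to\infty$ along which $V_n/D_n\to0$. All limits below are taken along it. Let
$$J(h)=\frac1{\pi^2}\int_0^\pi\frac{\sin\vartheta}{(h-\cos\vartheta)^2+\sin^2\vartheta}\,d\vartheta .$$
This is an average of Poisson kernels, and an even pdf on $\mathbb R$. Fix a coordinate vector $e_i$. Write $m=m_n(\xi)$ and $m'=m_n(\xi+he_i)$, and use primes in the same way for other functions. We first show that
$$\mathcal E_n:=\iint(m-m')^2J(h)\,dh\,d\xi=o(D_n). \tag{3.5}$$

In the monotone case, $m_n$ has total variation $2$, so $\int(m-m')^2d\xi\le2\min(|h|,D_n)$. As $D_n\to\infty$, dominated convergence gives (3.5).

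Now let $\eta$ be supported in $[-\ell,\ell]^d$. The function $F(z)=\hat\eta(\xi+ze_i)$ is entire. In each of the two half-planes, $\log|F(z)|-2\pi\ell|\operatorname{Im}z|$ is the logarithm of the modulus of a bounded holomorphic function. It is therefore at most the Poisson integral of its boundary values. Inserting this in the sub-mean value inequality for $\log|F|$ on the unit circle gives
$$\log a(\xi)\le\int\log a(\xi+he_i)\,J(h)\,dh+4\pi\ell .$$
For $s>0$, the integrable function $w=(\log(a/s))_+$ satisfies the same inequality. Multiply it by $m$, integrate in $\xi$, and symmetrize under $(\xi,h)\mapsto(\xi+he_i,-h)$. This yields
$$\iint(w-w')(m-m')J\le8\pi\ell D_n .$$
The integrand is non-negative, since $w$ and $m$ are both non-decreasing functions of $a$. Also $a>0$ a.e., by analyticity. Letting $s\to0$, Fatou's lemma gives
$$\iint|\log(a/a')|\,|m-m'|\,J\le8\pi\ell D_n .$$
So for $B>1$, the region $|\log(a/a')|>\log B$ contributes at most $8\pi\ell D_n/\log B$ to $\mathcal E_n$.

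If $a'\le a\le Ba'$, concavity of $\lambda\mapsto1-(1-\lambda)^n$ gives $m\le Bm'$. Then
$$0\le m-m'\le m(1-m')\le Bm'(1-m').$$
By symmetry, the remaining region contributes at most $2BV_n$. Choosing $B=(D_n/V_n)^{1/2}$ proves (3.5).

By Plancherel's theorem, $\mathcal E_n=2\int k_n(x)^2(1-\hat J(x_i))\,dx$. The factor $1-\hat J$ is non-negative, and is bounded away from zero outside every neighborhood of $0$. Using all coordinates, we get $\int_{|x|>\varepsilon}k_n^2=o(D_n)$ for every $\varepsilon>0$.

Let $2\delta$ be the side of $Q$, and put $b(x)=\prod_i(1-|x_i|/\delta)_+$. Since $\hat b$ is a pdf, the Fourier transform $\tilde m$ of $bk_n$ takes values in $[0,1]$ and has integral $D_n$. As $b(0)=1$ and $\int k_n^2\le D_n$,
$$\int\tilde m(1-\tilde m)=D_n-\int b^2k_n^2=V_n+\int(1-b^2)k_n^2=o(D_n).$$
Theorem 3.1 gives $\int_{[-\delta,\delta]^d}|k_n|\to\infty$.

Testing on pdfs concentrated near the center of $Q$, we see that the operators $R_n:L^1(Q)\to L^1(Q)$ have unbounded norms. Hence $\|R_nf\|_{L^1(Q)}$ is unbounded for some pdf $f$ supported in $Q$. Dieudonné's theorem supplies $U$. $\square$

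**Remark 3.4.** Binwise convergence is stated in [2] without an explicit square-integrability assumption. Theorem 3.4 shows that the assumption made in [1] is needed.

### 3.5. *Convergence conditions and exact growth*

Let $d=1$. We call a square-integrable pdf $\eta$ *regular* if it satisfies three conditions:

- it has a finite absolute moment of some positive order;
- $\hat\eta$ has no zeros, and $\psi=-\log a$ is $C^2$ on $(0,\infty)$;
- the function $\theta(\xi)=\xi\psi'(\xi)$ satisfies $\theta>0$ and $0\le\xi\theta'\le2\theta$ there.

Thus $\theta$ is the local decay exponent of $a$. It has a limit $\theta_\infty\le\infty$, and $\theta_\infty>1$ because $a$ is integrable. Define $\xi_n>0$ by $a(\xi_n)=1/n$, and put $\theta_n=\theta(\xi_n)$.

**Theorem 3.5.** (Exact growth) *Let $\eta$ be regular. For all large $n$,*
$$\Big|\nu_n-\frac2{\pi^2}\log\theta_n\Big|\le C\,\frac{\theta_n}{\theta_n-1},$$
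*where $C$ is an absolute constant. Furthermore, the following are equivalent.*

(i) *$R_nf\to f$ in $L^1$ for every pdf $f$.*

(ii) *$\int_UR_nf\to\int_Uf$ for every pdf $f$ and every compact set $U$.*

(iii) *$\sup_n\nu_n<\infty$.*

(iv) *$\theta_\infty<\infty$, that is, $|\hat\eta|$ decays no faster than some power.*

*Proof.* Fix $\xi_*$ with $\theta(\xi_*)>1$, and take $n$ so large that $\xi_n\ge\xi_*$. Let $G$ be the maximum of $n$ independent standard exponential variables. Put $S=G-\log n$ and $W=\psi^{-1}(G)/\xi_n$. Then $m_n(\xi)=\mathbb P(\xi_nW>|\xi|)$, so $k_n(x)=\mathbb E\sin(2\pi\xi_nWx)/(\pi x)$. For $\delta\ge0$ it follows that
$$\int_{|x|>\delta}|k_n|=\frac2\pi\int_{2\pi\xi_n\delta}^\infty|\mathbb E\sin(sW)|\,\frac{ds}s. \tag{3.6}$$

The pdf $\gamma(t)=ne^{-t}(1-e^{-t})^{n-1}$ of $G$ is at most $1$. For $t\ge0$,
$$\mathbb P(S>t)\le e^{-t},\qquad\mathbb P(S<-t)\le\exp(-e^t).$$
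The function $\Theta=\theta\circ\psi^{-1}$ satisfies $0\le\Theta'\le2$ and $\Theta(\log n)=\theta_n$, and
$$\log W=\int_{\log n}^G\frac{dt}{\Theta(t)} .$$

If $S\ge0$, then $1\le W\le e^{S/\theta_n}$, whence $\mathbb E(W-1)_+\le1/(\theta_n-1)$. If $-\theta_n/4\le S<0$, then $\Theta\ge\theta_n/2$ on the range of integration, so $1-W\le2|S|/\theta_n$. If $S<-\theta_n/4$, then $1-W\le1\le4|S|/\theta_n$. Since $\mathbb ES_-\le1$, we obtain
$$\mathbb E|W-1|\le\frac5{\theta_n-1}. \tag{3.7}$$

Let $\varphi$ be the pdf of $W$, so that $\varphi(W)=\gamma(G)\Theta(G)/W$. On the event $\xi_nW\ge\xi_*$ we have $1/W\le e^{S_-}$. Therefore
$$\int_{\xi_*/\xi_n}^\infty\varphi^2\le\mathbb E\big[(\theta_n+2S_+)e^{S_-}\big]\le C\theta_n .$$
The rest of $\int\varphi^2$ is at most
$$\xi_n\,n^2\,\theta(\xi_*)^2\int_0^{\xi_*}(1-a(\xi))^{2n-2}\,\xi^{-2}\,d\xi .$$
The moment assumption gives $1-a(\xi)=O(\xi^\kappa)$ for some $\kappa>0$, and $1-a\le1-a(\xi_*)<1$ on this range. So the last integral decays geometrically in $n$, while $\xi_n\le n\xi_*$. Hence $\|\varphi\|_2^2\le C\theta_n$ for large $n$. The Cauchy–Schwarz inequality and Plancherel's theorem now give
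$$\int_{s_0}^\infty|\mathbb E\sin(sW)|\,\frac{ds}s\le C\sqrt{\theta_n/s_0}. \tag{3.8}$$

Take $\delta=0$ in (3.6) and split the integral at $\theta_n$. The upper part is bounded by (3.8). In the lower part, replacing $\mathbb E\sin(sW)$ by $\sin s$ costs at most $5\theta_n/(\theta_n-1)$, by (3.7). Since $\int_0^{\theta_n}|\sin s|\,ds/s=\frac2\pi\log\theta_n+O(1)$ and $\|k_n\|_1=1+2\nu_n$, the estimate follows. It shows that (iii) and (iv) are equivalent.

If (iv) holds, then $\|k_n\|_1$ is bounded and $\int k_n=1$. By (3.6) and (3.8), $\int_{|x|>\delta}|k_n|\to0$ for each $\delta>0$. So $k_n$ is an approximate identity, and (i) holds. Clearly (i) implies (ii). If (iv) fails, then $\eta$ is smooth, and Theorem 3.4 shows that (ii) fails. $\square$

**Remark 3.5.** The standard line shapes are regular.

(i) The Gaussian has $\theta_n=2\log n$. The Cauchy and Landau pdfs have $\theta_n=\log n$. In all three cases
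$$\nu_n=\frac2{\pi^2}\log\log n+O(1).$$
So the order in Theorem 3.2(iv) is optimal on the line.

(ii) A gamma pdf of shape $\beta\ge1$ has $a=(1+c\xi^2)^{-\beta}$ and $\theta_\infty=2\beta$. The iteration converges in $L^1$ for every pdf, and $\limsup_n\nu_n=\frac2{\pi^2}\log\beta+O(1)$ uniformly in $\beta$. Every $q\in(1/(2\beta),1]$ is allowed in Theorem 3.2(ii), so the order there is optimal too. The exponential and Laplace pdfs have the same $a$ with $\beta=1$ and $\beta=2$.

(iii) Regularity is preserved by convolution, since $\theta$ is additive. This adds, for instance, the Voigt profile.

## 4. Generalization to responses without translation invariance

### 4.1. *Responses comparable to a convolution*

The method of [1] is intended mainly for responses which are not convolutions. The divergence survives any change of a smooth convolution that leaves the norm $\|A_\rho u\|_2$ equivalent. The proof uses averaging over translations, a classical device [19].

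**Theorem 4.1.** (Comparison) *Let $\rho$ be a response on $\mathbb R^d$. Suppose that for some smooth pdf $\eta$,*
$$c\|\eta\star u\|_2\le\|A_\rho u\|_2\le C\|\eta\star u\|_2\qquad(u\in L^2).$$
*Then $\sup_n\nu_n=\infty$, and the iterates of some pdf are unbounded in $L^1$.*

*Proof.* Suppose that $\nu_n\le\bar\nu$ for all $n$. For $t>0$ and $r=t/(1+t)$,
$$T_t:=I-(I+tA)^{-1}=\sum_{n\ge0}(1-r)r^nR_n .$$
Hence $\nu(T_t)\le\bar\nu$. By assumption $c_1M_a\le A\le c_2M_a$ for some $c_1,c_2>0$. Inversion reverses the order of positive invertible operators, so
$$M_{c_1ta/(1+c_1ta)}\le T_t\le M_{c_2ta/(1+c_2ta)} .$$

Consider the real self-adjoint operators $T$ which satisfy these two inequalities and $\nu(T)\le\bar\nu$. By Remark 2.1(i), they form a non-empty convex set, compact in the weak operator topology and invariant under conjugation by translations. By the Markov–Kakutani fixed point theorem, the set contains an operator commuting with all translations.

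This operator is a Fourier multiplier. Its symbol is real and even, and lies between the two symbols above. For $t=2^j$ it satisfies (3.4) with $q=1$ and a constant independent of $j$. This contradicts Theorem 3.3. The last assertion is Remark 2.1(iv). $\square$

**Remark 4.1.** The theorem covers $\rho(y|x)=\epsilon(y)\eta(y-x)$ for any measurable efficiency with $0<c\le\epsilon\le1$. It also covers a subsequent nonlinear recalibration of $y$ by a diffeomorphism whose Jacobian is bounded above and below.

### 4.2. *Multiplicative responses*

A detector with constant relative resolution measures $y=xZ$, where $x>0$ and $Z$ is a positive random factor. Let $Z$ have a square-integrable pdf $\zeta$, and assume $\mathbb EZ^{-1}<\infty$. Then $\rho(y|x)=\zeta(y/x)/x$, and $\int\rho(y|z)\,dz=\mathbb EZ^{-1}$ for all $y>0$. So $K_\rho=\mathbb EZ^{-1}$, and $A$ preserves integrals. Define
$$\omega(s)=\frac{\mathbb EZ^s\;\mathbb EZ^{-1-s}}{\mathbb EZ^{-1}}\quad(-1\le\operatorname{Re}s\le0),\qquad r=\sup_{\tau\in\mathbb R}|1-\omega(i\tau)| .$$

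The spectrum of a dilation invariant operator on $L^p$ can depend on $p$, as it does for the Cesàro operator [21]. For the iteration, this dependence affects every square-integrable pdf.

**Theorem 4.2.** (Exponential divergence)

(i) *Suppose that for at least one real $\tau$,*
$$|\mathbb EZ^{-1/2+i\tau}|<e^{-\pi|\tau|/2}\,\mathbb EZ^{-1/2}. \tag{4.1}$$
*Then $r>1$, and every square-integrable pdf $f$ on $(0,\infty)$ satisfies*
$$\lim_{n\to\infty}\Big(\int(R_nf)_-\Big)^{1/n}=r .$$

(ii) *Let $\log Z$ be normal with mean $0$ and variance $\sigma^2>0$. Then (4.1) holds, and $r\ge1+e^{-\pi^2/\sigma^2}$. Moreover, for every $p\in[1,2)$ and every compact $U\subset(0,\infty)$ of positive measure, there is a pdf $f\in L^p$ for which $\int_UR_nf$ is unbounded.*

*Proof.* The function $\omega$ is bounded and continuous on the closed strip and holomorphic inside, and $\omega(s)=\omega(-1-s)$. Write $\mathcal Mu(s)=\int_0^\infty x^su(x)\,dx$. By Fubini's theorem, $A_\rho$ multiplies this transform by $\mathbb EZ^s$, and $A_\rho^T$ multiplies it by $\mathbb EZ^{-1-s}$. So, whenever $x^su\in L^1$,
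$$\mathcal M\big((I-A)^nu\big)(s)=(1-\omega(s))^n\mathcal Mu(s). \tag{4.2}$$

Suppose that $r\le1$. By symmetry and the Phragmén–Lindelöf principle, $|1-\omega|\le1$ in the strip. Thus $\operatorname{Re}\omega$ is a non-negative harmonic function there. The map $s\mapsto\tan\big(\frac\pi2(s+\frac12)\big)$ sends the strip onto the unit disc, and $-\frac12+i\tau$ to $i\tanh(\pi\tau/2)$. Harnack's inequality therefore gives
$$\operatorname{Re}\omega(-\tfrac12+i\tau)\ge e^{-\pi|\tau|}\omega(-\tfrac12).$$
Since $\omega(-\frac12+i\tau)=K_\rho^{-1}|\mathbb EZ^{-1/2+i\tau}|^2$, this contradicts (4.1). Hence $r>1$.

Let $f$ be a square-integrable pdf. Then $\mathcal Mf$ is holomorphic for $-\frac12<\operatorname{Re}s<0$ and continuous up to the imaginary axis, with $\mathcal Mf(0)=1$. By the reflection principle, it cannot vanish on a segment of that axis. So $\mathcal Mf(i\tau)\ne0$ for a dense set of $\tau$. By (4.2),
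$$\|f-R_nf\|_1\ge|1-\omega(i\tau)|^n\,|\mathcal Mf(i\tau)|,$$
and hence $\liminf_n\|f-R_nf\|_1^{1/n}\ge r$.

In the variable $\log x$, the operator $A$ acts on $L^1$ as convolution with a pdf whose characteristic function is $\omega(i\tau)$. The spectral radius formula in the unitization of $L^1(\mathbb R)$ gives $\|(I-A)^n\|_{1\to1}^{1/n}\to r$. Together with Remark 2.1(iii), this proves (i).

In (ii), $|\mathbb EZ^{-1/2+i\tau}|=e^{-\sigma^2\tau^2/2}\,\mathbb EZ^{-1/2}$, so (4.1) holds. Also $\omega(s)=e^{\sigma^2s(s+1)}$, and $\omega(i\pi/\sigma^2)=-e^{-\pi^2/\sigma^2}$.

The function $\omega$ takes negative values on every vertical line other than $\operatorname{Re}s=-\frac12$, and $\mathcal M\chi_U$ is entire and non-zero. We can thus choose $s$ with
$$-1/p<\operatorname{Re}s<-\tfrac12,\qquad|1-\omega(s)|>1,\qquad\mathcal M\chi_U(s)\ne0 .$$
Put $h_n=(I-A)^n\chi_U$. By (4.2), $\int_0^\infty x^sh_n$ is unbounded. The part over $(1,\infty)$ is bounded, because $x^s\in L^2(1,\infty)$ and $\|h_n\|_2\le\|\chi_U\|_2$. Hence, with $u=x^s\chi_{(0,1)}$, the sequence $\int uh_n=\int_U(I-A)^nu$ is unbounded. Finally, $u$ is a linear combination of four pdfs in $L^p$. $\square$

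**Remark 4.2.**

(i) By part (ii), the exponent $2$ in the binwise convergence theorem of [1] cannot be lowered, even for one prescribed interval.

(ii) Every response has $\|I-A\|_{1\to1}\le2$. The lognormal rate $r$ approaches this maximum as $\sigma\to\infty$. For resolutions of a few percent, $r-1$ is extremely small.

(iii) The constant $\pi/2$ in (4.1) cannot be lowered. Let $Z$ be a gamma variable of shape $\beta>1$. Then $|\mathbb EZ^{-1/2+i\tau}|=e^{-(\pi/2+o(1))|\tau|}$ by Stirling's formula. However, $\omega(i\tau)=\big(1+\frac{i\tau}{\beta-1}\big)w$ with $w=|\Gamma(\beta-1+i\tau)/\Gamma(\beta-1)|^2$. So $|\omega|^2=w\,|\Gamma(\beta+i\tau)/\Gamma(\beta)|^2\le\operatorname{Re}\omega$ on the imaginary axis, and $r=1$.

## 5. The non-negative case

We now determine when there is no negative mass at all. A *weighted histogram operator* is an operator $u\mapsto\sum_i\langle w_i,u\rangle w_i$, where the $w_i$ form an at most countable, possibly empty, family of non-negative unit vectors of $L^2$ with disjoint supports. The supports are the bins. Let $P_\lambda$ be the spectral projection of $A$ for the interval $[\lambda,1]$. The following is an analogue, for folding operators, of the matrix structure theorem in [16].

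**Theorem 5.1.** (Non-negativity) *The following are equivalent.*

(i) *$\nu_n=0$ for all $n$.*

(ii) *$\nu_n=0$ for infinitely many $n$.*

(iii) *$P_\lambda$ is a weighted histogram operator for every $\lambda\in(0,1]$.*

*These conditions fail if $A_\rho$ is one-to-one on $L^2$ and $x\mapsto\rho(\cdot|x)\in L^2$ is continuous on some open ball.*

*Proof.* The identity $R_n=\int_0^1n(1-\lambda)^{n-1}P_\lambda\,d\lambda$ shows that (iii) implies (i). Clearly (i) implies (ii).

Assume (ii), and let $H_\lambda$ be the space of real functions in the range of $P_\lambda$. If $\nu_n=0$, then $\langle u_+,R_nu_-\rangle\ge0$ for all real $u\in L^2$. For $u\in H_\lambda$ this gives
$$\langle|u|,(I-A)^n|u|\rangle\le\langle u,(I-A)^nu\rangle\le(1-\lambda)^n\|u\|_2^2 .$$
Since this holds for arbitrarily large $n$, the spectral measure of $|u|$ is carried by $[\lambda,1]$. So $H_\lambda$ is a closed sublattice of real $L^2$. For $u,w\in H_\lambda$ with $w\ge0$, and $t\in\mathbb R$, it follows that
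$$w\chi_{\{u>tw\}}=\lim_{j\to\infty}\min\big(w,\,j(u-tw)_+\big)\in H_\lambda. \tag{5.1}$$
Also, $A$ is invertible on $H_\lambda$. Thus every $u\in H_\lambda$ has the form
$$u(x)=\langle\rho(\cdot|x),v\rangle,\qquad\|v\|_2\le C_\lambda\|u\|_2. \tag{5.2}$$

Take $w=\sum_j2^{-j}|u_j|$ for an orthonormal basis $(u_j)$ of $H_\lambda$. Every element of $H_\lambda$ vanishes where $w$ does. The sets $B\subset\{w>0\}$ with $w\chi_B\in H_\lambda$ form a $\sigma$-algebra, and by (5.1) every quotient $u/w$ with $u\in H_\lambda$ is measurable with respect to it.

The measure $w^2dx$ is purely atomic on this $\sigma$-algebra. Otherwise some set $B$ of positive measure could be split, for any $\varepsilon>0$, into finitely many sets $B_j$ of the $\sigma$-algebra with $\|w\chi_{B_j}\|_2\le\varepsilon$. Then (5.2) would give $w(x)\le C_\lambda\varepsilon\|\rho(\cdot|x)\|_2$ a.e. on $B$, which is impossible as $\varepsilon\to0$. So the normalized functions $w\chi_B$, with $B$ an atom, form an orthonormal basis of $H_\lambda$. This proves (iii).

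For the last assertion, suppose that (ii) holds and that $\rho$ is continuous on a ball $O$. By (5.2), the elements of each $H_\lambda$ are continuous on $O$. Since $A_\rho$ is one-to-one, the increasing union of the spaces $H_\lambda$ is dense in real $L^2$. After shrinking $O$, we can therefore find $w\ge0$ in this union with $w>0$ on $O$.

Let $u$ belong to the union. By (5.1), $\chi_{\{u>tw\}}$ agrees a.e. on $O$ with a continuous function, so it is a.e. constant there. As $t$ is arbitrary, $u$ is a multiple of $w$ on $O$. This contradicts density. $\square$

**Remark 5.1.** Ill-posedness alone does not force negative mass. Let $E_j$ average over the dyadic intervals of length $2^{-j}$. Let $A_\rho=\sum_{j\ge0}p_jE_j$, where $p_j>0$, $\sum p_j=1$ and $\sum2^{j/2}p_j<\infty$. This operator is one-to-one, and its eigenvalues $\sum_{i\ge j}p_i$ can decrease arbitrarily fast. Every $P_\lambda$ is one of the $E_j$, so $\nu_n=0$ for all $n$. Some structural hypothesis, such as the one in Theorem 4.1, is therefore needed for divergence.

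## 6. Calorimeter example

The numerical example of [1] uses a Gaussian response with mean $x>0$ and standard deviation
$$\sigma(x)=\sigma_0+\sqrt{bx}+\sigma_1x,\qquad\sigma_0,b>0 .$$
Write $\phi(\cdot\,;v)$ for the centered normal pdf of variance $v$. The kernel of $A_\rho^TA_\rho$ is
$$\alpha(z,x)=\phi\big(z-x;\ \sigma(x)^2+\sigma(z)^2\big).$$

If $\sigma_1>0$, then $z\,\alpha(z,x)\to e^{-1/(2\sigma_1^2)}/(\sqrt{2\pi}\,\sigma_1)$ as $z\to\infty$. So $K_\rho=\infty$ on the unbounded energy range. For the value $\sigma_1=0.074$ used in [1], this limit is about $10^{-39}$, and it has no effect on a computation with finite histograms. On the unbounded range, Theorem 4.2 describes a lognormal model of constant relative resolution. Here we treat the other two terms, by a rescaling argument of the kind used in [20].

**Theorem 6.1.** (Calorimeter) *If $\sigma_1=0$, then $K_\rho<\infty$, and for all $n>K_\rho$,*
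$$\nu_n\ge\frac18\log\Big(\frac14\log\frac n{K_\rho}\Big)-\frac12 .$$

*Proof.* Since $|\sigma(z)-\sigma(x)|\le\sqrt{b|z-x|}$, the variance in $\alpha$ lies between $\sigma(x)^2$ and $3\sigma(x)^2+2b|z-x|$. Therefore
$$\alpha(z,x)\le\frac1{\sigma(x)}\Big(e^{-(z-x)^2/(12\sigma(x)^2)}+e^{-|z-x|/(8b)}\Big). \tag{6.1}$$
As $\sigma\ge\sigma_0$, this gives $K_\rho<\infty$.

Extend $A$ by zero to $L^2(\mathbb R)$, and conjugate it by the substitution $x=j+\sigma(j)u$. As $j\to\infty$, we have $j/\sigma(j)\to\infty$, and $\sigma(j+\sigma(j)u)/\sigma(j)\to1$ locally uniformly in $u$. So the rescaled kernels tend pointwise to $K_\rho^{-1}\phi(u-v;2)$. By (6.1) and dominated convergence, the operators converge in $L^2$ on bounded functions with compact support.

Being contractions, they converge strongly. The limit is $M_{\tilde a}$ with $\tilde a(\xi)=K_\rho^{-1}e^{-4\pi^2\xi^2}$, and in particular $\tilde a\le1$. Polynomials in these operators also converge strongly. Remark 2.1(i) gives $\nu_n\ge\nu(M_m)$, where $m=1-(1-\tilde a)^n$.

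Define $\xi_0>0$ by $4\pi^2\xi_0^2=\log(n/K_\rho)$. On $[-\xi_0,\xi_0]$ we have $m\ge1-e^{-1}$, so $\int m\ge\xi_0$. Moreover,
$$m(1-m)\le\min\big(n\tilde a,\,(n\tilde a)^{-1}\big)\le\exp\big(-4\pi^2\xi_0\,\big||\xi|-\xi_0\big|\big),$$
so $\int m(1-m)\le1/(\pi^2\xi_0)$. Theorem 3.1 and (2.1) yield $1+2\nu_n\ge\frac14\log(\pi^2\xi_0^2)$. $\square$

## 7. Concluding remarks

For convolutions, the linear iteration can have bounded negative mass only if the number of resolved degrees of freedom grows at least like a power of the number of steps. This excludes every smooth response, and for the regular responses on the line it is also sufficient. The convergence theorem of [1] is thus optimal in two respects. Its conclusion cannot be strengthened to $L^1$ convergence, and its hypothesis $f\in L^2$ cannot be weakened to $f\in L^p$ for any $p<2$.

These results concern the continuum problem and do not affect convergence on a fixed finite histogram. For a Gaussian on the line, the growth is also very slow. They do show that exact data and further iteration need not improve the estimate in total variation.

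Two questions remain open. The best constant in Theorem 3.2(iv) on the line lies between $1/8$ and $2/\pi^2\approx0.203$, and we have not determined it. We also do not know the smallest possible order of growth for supersmooth responses in dimension $d\ge2$.
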